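# A Short Proof of Likelihood-to-Parameter Convergence in POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Amin, Zhang and Jaillet (2026) proved that any model of a partially observable Markov decision process (POMDP) that fits one long trajectory almost as well as the truth has almost the true kernels, up to relabeling of the states. Their proof conditions a random matrix of beliefs, using filter stability and matrix concentration, and then invokes a robust form of Kruskal's theorem. We give an elementary proof of both their undercomplete and their overcomplete theorem that needs none of these tools. The law of a short window of the trajectory is linear in the belief at its start, so the beliefs can be averaged. This leaves two nearby window laws, from which a direct matrix computation recovers the kernels. The constants are explicit and do not involve the mixing time, and the required sample size does not depend on the likelihood gap.

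## 1 Introduction

An agent in a POMDP sees only noisy signals of the state it controls. To track that state and plan, it needs the transition and observation kernels, which are commonly fitted by increasing the likelihood of recorded data. Since the likelihood is not concave, the fitted model is rarely an exact maximizer. A useful guarantee should therefore cover every model with a good likelihood.

Zhang et al. (2026, Theorems 3.14 and 3.29) give such a guarantee. With $d$ free parameters and a trajectory of length $n$, every candidate within $G_n$ of the true log-likelihood has kernel error of order $\sqrt{(G_n+d\log n)/n}$. One theorem treats undercomplete models, which have at most as many states as observations. The other treats overcomplete models.

### 1.1 Motivation

The original proof compares the true and candidate predictions at all times at once, as two tensors with one mode indexed by time. This creates two difficulties.

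First, the matrix of realized beliefs must be well conditioned. In the undercomplete case this is shown with the belief contraction theorem of Golowich et al. (2022), $\beta$-mixing, Berbee's coupling, a net argument and the matrix Freedman inequality. The overcomplete case uses an adapted matrix Chernoff bound. Second, the tensor factors must be matched, which is done with a dimension-free version of the robust Kruskal theorem of Bhaskara et al. (2014).

Is it necessary to keep the time index at all? We show that it can be averaged out at the start.

### 1.2 Related work

**Spectral methods.** Identification by simultaneous diagonalization goes back to Jennrich (see Harshman, 1970). It was applied to latent Markov models by Chang (1996), Mossel and Roch (2006) and Anandkumar et al. (2012). Tensor methods were brought to POMDPs by Azizzadenesheli et al. (2016), and Sharan et al. (2017) use windows of past and future observations for overcomplete hidden Markov models (HMMs). Our Lemma 3.7 is a quantitative form of the diagonalization argument that avoids eigenvector perturbation. Its closest precursor is Appendix L of Zhang et al. (2026), which sketches an approximate commutation argument in the undercomplete case.

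**Likelihood-based methods for HMMs.** Douc et al. (2011) prove consistency of maximum likelihood, and Lehéricy (2021) bounds its prediction error. Passing to the parameters through the law of a few consecutive observations is an established route, taken for other estimators by Gassiat and Rousseau (2014) and De Castro et al. (2016). Pham et al. (2026) combine inverse inequalities of this type with a Hellinger bound for maximum likelihood, for Gaussian emissions and independent trajectories.

**Likelihood-based methods for POMDPs.** The theorems and assumptions below are those of Zhang et al. (2026), and we know of no proof other than theirs. We keep their idea of decomposing an action block at two consecutive times, and their comparison of likelihoods by coordinatewise domination. The square-root likelihood ratio bound is standard (T. Zhang, 2006; Agarwal et al., 2020; Liu et al., 2022).

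Three further ideas come from elsewhere. We obtain uniformity over candidates by the shrunken-simplex argument of Blum and Kalai (1999). Our use of convexity is in the spirit of tests between convex sets of laws (Le Cam, 1986). Lemma 3.4 applies to beliefs the classical martingale argument that time averages are almost invariant (Breiman, 1960).

### 1.3 Contributions

**One averaged belief replaces the belief matrices.** Averaging over time turns a likelihood gap into a bound on the distance between two window laws. We then need only that the average true belief is near stationarity, and nothing about the candidate's beliefs.

**One elementary argument covers both regimes.** It consists of three lemmas and one proposition. Apart from basic inequalities, it uses the scalar Azuma–Hoeffding inequality and the separating hyperplane theorem.

**The theorems are recovered in full, with explicit constants.** As in the original, the bounds hold uniformly over all candidates, and mixing enters only the sample-size threshold. That threshold no longer involves the likelihood gap. The factor $|\Omega|^{m/2}$ in the original overcomplete proof, where $m$ is the observability horizon, also disappears.

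### 1.4 Paper organization

Section 2 fixes notation. Section 3 develops the argument for undercomplete models and then applies it to overcomplete ones. Sections 4 and 5 comment on the proof and its scope. The appendices contain the deferred proofs.

## 2 Problem setup

**Model.** The state, action and observation sets $\mathcal S,\mathcal A,\Omega$ are finite, and $S=|\mathcal S|$. A parameter $\theta$ consists of an initial law $\mu_\theta$, transition matrices $T_\theta^a$ and an observation matrix $O_\theta$. These matrices are *stochastic*, meaning that their columns are probability vectors. At step $t$ the state $s_t$ emits $o_t$, the behavior policy $\pi$ selects $a_t$, and the state moves according to $T_\theta^{a_t}$.

The parameter space $\Theta$ is a product of simplices, of dimension
$$d=(|\mathcal A|S+1)(S-1)+S(|\Omega|-1).$$
We assume $d\ge1$, since otherwise $\Theta$ is a point. The data $(o_{1:n},a_{1:n})$ are generated by $\theta^*$, whose kernels we write without a subscript. The log-likelihood is
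$$\ell_n(\theta)=\log\sum_{s_{1:n}}\mu_\theta(s_1)\prod_{t=1}^{n-1}T_\theta^{a_t}(s_{t+1}\mid s_t)\prod_{t=1}^nO_\theta(o_t\mid s_t).\tag{1}$$
The probability of the data under $\theta$ is $e^{\ell_n(\theta)}$ times a policy factor that does not involve $\theta$. For $\delta\in(0,1)$ and a tolerance $G_n$, set
$$H_n(\delta)=G_n+2d\log(2|\Omega|n)+2\log(4/\delta)+2.$$

**Norms.** For a vector, $\|\cdot\|$ is the $\ell_1$ norm. For a matrix $X$ with columns $X_i$, we use the induced norm $\|X\|=\max_i\|X_i\|$ and the entrywise norm $\|X\|_{1,\mathrm{ent}}=\sum_i\|X_i\|$. Marginalizing, that is, adding rows together, does not increase these norms.

Let $\sigma_{\min}(X)=\min_{\|x\|_2=1}\|Xx\|_2$. A stochastic matrix has $\|X\|=1$ and $\sigma_{\min}(X)\le1$. If $X$ has $S$ columns, then
$$\|Xx\|\ge\frac{\sigma_{\min}(X)}{\sqrt S}\|x\|,\qquad \|X\|_{1,\mathrm{ent}}\le S\|X\|.\tag{2}$$
We measure the error of a parameter by
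$$\operatorname{err}(\theta)=\min_P\max\Big\{\|O-O_\theta P\|,\ \max_a\|PT^a-T_\theta^aP\|\Big\},$$
where $P$ ranges over permutation matrices. Always $\operatorname{err}(\theta)\le2$.

**Multi-step kernels.** Let $X\odot O$ be the matrix with columns $X_i\otimes O_i$. Marginalizing its observation index returns $X$. For an action word $u$ of length $r$, column $s$ of $M_\theta[u]$ is the law of the $r+1$ observations obtained by executing $u$ from state $s$. Thus
$$M_\theta[\varnothing]=O_\theta,\qquad M_\theta[au]=(M_\theta[u]\,T_\theta^a)\odot O_\theta.\tag{3}$$

**Windows.** Fix integers $L,m\ge1$, put $k=L+m+2$, and let $n\ge k$. Cut the trajectory into $N=\lfloor n/k\rfloor$ windows of $k$ steps and a remainder. The first $L$ steps of a window are its *past*, and the other $m+2$ steps are its *future*. We assume that the policy restarts at the beginning of each past and each future: it forgets its history and acts as it did from time 1, with fresh randomness. Both policy classes in Section 3 have this property.

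Run the kernels of $\theta$ for one window from an initial state law $\nu$. Let $p_{\theta,\nu}$ be the law of the observations and actions in that window, and define the matrix
$$U_{\theta,\nu}(s,y)=\mathbb P(\text{past}=y,\ s_{L+1}=s),\qquad y\in(\Omega\times\mathcal A)^L.$$
Both $p_{\theta,\nu}$ and $U_{\theta,\nu}$ are linear in $\nu$ and have total mass one.

The probability that the past is $y$, the future observations are $z\in\Omega^{m+2}$, and the first $m+1$ future actions are $u$ equals
$$\pi(u\mid z)\,\big(M_\theta[u]\,U_{\theta,\nu}\big)(z,y).\tag{4}$$
Here $\pi(u\mid z)$ is the probability that the restarted policy plays $u$ when it is fed the successive symbols of $z$.

Let $\mathcal F_j$ be generated by the observations and actions of the first $j$ windows. The belief at the start of window $j$ is
$$b_{j,\theta}=\mathbb P_\theta(s_{(j-1)k+1}=\cdot\mid\mathcal F_{j-1}).$$
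Under $\theta$, the law of window $j$ given $\mathcal F_{j-1}$ is $p_{\theta,b_{j,\theta}}$. We write $b_j=b_{j,\theta^*}$ and $\bar b=\frac1N\sum_{j=1}^Nb_j$.

## 3 Main result

### 3.1 Undercomplete POMDPs ($|\mathcal S|\le|\Omega|$)

**Assumption 3.1.** The policy draws $a_t$ from $\pi(\cdot\mid o_t)$, and $\pi(a\mid o)\ge\pi_{\min}>0$ for all $a,o$.

Such a policy restarts at every step, and we will take $L=m=1$. We state the intermediate results for the general windows of Section 2, so that Section 3.2 can use them unchanged.

The first lemma turns a likelihood gap into a comparison of two window laws. It requires neither mixing nor identifiability.

**Lemma 3.2.** *Let $J(\hat\theta)=\ell_n(\theta^*)-\ell_n(\hat\theta)+2d\log n+2\log(2/\delta)+4$. With probability at least $1-\delta/2$, the following holds for every $\hat\theta\in\Theta$. We have $J(\hat\theta)\ge1$, and there are $\theta\in\Theta$ and a state law $\nu$ such that*
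$$\operatorname{err}(\hat\theta)\le\operatorname{err}(\theta)+\frac2n,\qquad \|p_{\theta^*,\bar b}-p_{\theta,\nu}\|\le2\sqrt{\frac{J(\hat\theta)}N}.$$

*Proof.* See Appendix A. ∎

Ergodicity locates the random vector $\bar b$.

**Assumption 3.3.** The Markov chain of latent states under $\theta^*$ and $\pi$ is ergodic. Its stationary law is $d^\pi$, with smallest entry $d^\pi_{\min}>0$. The constants $G\ge1$ and $\rho\in(0,1)$ are such that, from any state, the law after $t$ transitions is within $G\rho^t$ of $d^\pi$ in total variation.

Let $Q$ be the true transition matrix of the latent state across one window, and let
$$\tau=\left\lceil\frac{\log(4G)}{-\log\rho}\right\rceil.$$
Since $Q$ is a positive power of the chain's transition matrix,
$$Qd^\pi=d^\pi,\qquad\|Q^\tau e_s-d^\pi\|\le\tfrac12\quad\text{for all }s.\tag{5}$$

**Lemma 3.4.** *If (5) holds, then with probability at least $1-\delta/2$,*
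$$\|\bar b-d^\pi\|\le8\tau\sqrt{\frac{S+\log(2/\delta)}N}.$$

*Proof.* See Appendix B. ∎

The rest of the argument is deterministic. It uses conditioning assumptions on the true model only.

**Assumption 3.5.** $\sigma_{\min}(O)\ge\sigma_O>0$.

**Assumption 3.6.** $\sigma_{\min}(T^a)\ge\sigma_T>0$ for every action $a$.

The next lemma says that a bounded change of basis that nearly preserves the product form (3) is nearly a permutation.

**Lemma 3.7.** *Let $A,\hat A$ and $O,\hat O$ be two pairs of equally sized stochastic matrices with $S$ columns. Suppose that $\|Ax\|\ge\alpha\|x\|$ for all $x$, where $\alpha>0$, and that $\|O_i-O_{i'}\|\ge\Delta$ for $i\ne i'$, where $0<\Delta\le2$. Let $h\ge1$, and let $Z\in\mathbb R^{S\times S}$ satisfy*
$$\|Z\|\le h,\qquad\|A\odot O-(\hat A\odot\hat O)Z\|\le\varepsilon.$$
*If $r:=18h\varepsilon/(\alpha\Delta)\le1$, then exactly one permutation matrix $P$ has $\|O-\hat OP\|<\Delta/2$, and it satisfies*
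$$\|O-\hat OP\|\le r,\qquad\|Z-P\|\le r.$$

*Proof.* See Appendix C. ∎

The past of a window supplies such a change of basis. Applying the lemma at the first two steps of the future then recovers both kernels.

**Proposition 3.8.** *Suppose that Assumption 3.6 holds, and that there are positive constants $\eta,\pi_0,\sigma_M$ and $\Delta\le2$ with the following properties.*

1. *$\|U_{\theta^*,d^\pi}^\top x\|\ge\eta\|x\|_\infty$ for all $x\in\mathbb R^S$.*
2. *For each $a\in\mathcal A$ there are $a'\in\mathcal A$ and $w\in\mathcal A^{m-1}$ with $\sigma_{\min}(M[w])\ge\sigma_M$ and $\pi(aa'w\mid z)\ge\pi_0$ for all $z$.*
3. *$\|O_i-O_{i'}\|\ge\Delta$ for $i\ne i'$.*

*Then for every $\theta\in\Theta$ and all state laws $\mu,\nu$ with $\|\mu-d^\pi\|\le\eta/2$,*
$$\operatorname{err}(\theta)\le K\,\|p_{\theta^*,\mu}-p_{\theta,\nu}\|,\qquad K=\frac{144\,S^{3/2}}{\eta^2\,\pi_0\,\sigma_M\,\sigma_T^4\,\Delta}.$$

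*Proof.* See Appendix D. ∎

The constants $\eta,\pi_0,\sigma_M,\sigma_T$ are necessarily at most one, so $K\ge72$. We now combine the pieces.

**Corollary 3.9.** *Assume (5) and the hypotheses of Proposition 3.8, and let*
$$n\ge512\,k\,\tau^2\eta^{-2}\big(S+\log(2/\delta)\big).$$
*Put $C=3SK\sqrt k$. With probability at least $1-\delta$, every $\hat\theta\in\Theta$ with $\ell_n(\theta^*)-\ell_n(\hat\theta)\le G_n$ admits a permutation matrix $P$ such that, for all $a\in\mathcal A$,*
$$\|OP-O_{\hat\theta}\|_{1,\mathrm{ent}}\le C\sqrt{\frac{H_n(\delta)}n},\qquad\|P^\top T^aP-T_{\hat\theta}^a\|_{1,\mathrm{ent}}\le C\sqrt{\frac{H_n(\delta)}n}.\tag{6}$$

*Proof.* Work on the events of Lemmas 3.2 and 3.4. Since $N\ge n/(2k)$, the second gives $\|\bar b-d^\pi\|\le\eta/2$. Apply Proposition 3.8 with $\mu=\bar b$ to the pair $(\theta,\nu)$ from Lemma 3.2. Using $k\ge4$ and $J(\hat\theta)\ge1$, we obtain
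$$\operatorname{err}(\hat\theta)\le2K\sqrt{\frac{J(\hat\theta)}N}+\frac2n\le(2\sqrt2K+1)\sqrt{\frac{kJ(\hat\theta)}n}\le3K\sqrt{\frac{kJ(\hat\theta)}n}.$$
Moreover $J(\hat\theta)\le H_n(\delta)$, because $2d\log(2|\Omega|)+2\log2\ge2$. Now (2) gives (6), with $P$ the transpose of the permutation attaining $\operatorname{err}(\hat\theta)$. ∎

**Theorem 3.10** (Zhang et al., 2026, Theorem 3.14, with explicit constants). *Suppose that Assumptions 3.1, 3.3, 3.5 and 3.6 hold, and that*
$$n\ge\frac{2048\,\tau^2\big(S+\log(2/\delta)\big)}{(\pi_{\min}\,\sigma_O\,\sigma_T\,d^\pi_{\min})^2}.$$
*With probability at least $1-\delta$, every $\hat\theta\in\Theta$ with $\ell_n(\theta^*)-\ell_n(\hat\theta)\le G_n$ admits a permutation matrix $P$ satisfying (6) for all $a$, with*
$$C=\frac{864\,S^{5/2}}{\pi_{\min}^4\,\sigma_O^4\,\sigma_T^6\,(d^\pi_{\min})^2}.$$

*Proof.* See Appendix E. ∎

Since $\tau\le1+(\log4+\log G)/(-\log\rho)$, the threshold and the constant have the polynomial dependence asserted in the original theorem.

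### 3.2 Overcomplete POMDPs ($|\mathcal S|>|\Omega|$)

Here $O$ has a nontrivial kernel, so longer windows are needed. We keep Assumption 3.6 and replace the other assumptions.

**Assumption 3.11.** For some $m\ge1$, the policy works in blocks of $m+2$ steps. For each block it independently draws a word in $\mathcal A^{m+2}$ from a fixed law and executes it. For each $a\in\mathcal A$ there are $a'\in\mathcal A$ and $w\in\mathcal A^{m-1}$ such that $\sigma_{\min}(M[w])\ge\sigma_M>0$ and the drawn word begins with $aa'w$ with probability at least $\pi_{\min}^{\mathrm{blk}}>0$.

**Assumption 3.12.** Assumption 3.3 holds for the chain of states at block boundaries. In this subsection $d^\pi,G,\rho,\tau$ refer to that chain.

**Assumption 3.13.** $\Delta_O:=\min_{i\ne i'}\|O_i-O_{i'}\|>0$.

**Assumption 3.14** (Backward excitation). There are a positive multiple $L$ of $m+2$ and a constant $\eta>0$ such that, for all $x\in\mathbb R^S$,
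$$\sum_{a_{1:L}}\pi(a_{1:L})\sum_{o_{1:L}}\big|x^\top T^{a_L}D_{o_L}\cdots T^{a_1}D_{o_1}d^\pi\big|\ge\eta\|x\|_2.$$
Here $D_o=\operatorname{diag}(O(o\mid\cdot))$, and $\pi(a_{1:L})$ is the law of the first $L$ actions.

These assumptions are implied by those of Zhang et al. (2026). That paper also restricts the support of the policy, and takes $L$ and $1/\eta$ to be polynomial in $S$. Separation of the columns of $O$ in any $\ell_p$ norm implies the same separation in $\ell_1$.

**Theorem 3.15** (Zhang et al., 2026, Theorem 3.29, with explicit constants). *Suppose that Assumptions 3.6 and 3.11–3.14 hold, and that*
$$n\ge1024\,\frac L{\eta^2}\,\tau^2\big(S+\log(2/\delta)\big).$$
*With probability at least $1-\delta$, every $\hat\theta\in\Theta$ with $\ell_n(\theta^*)-\ell_n(\hat\theta)\le G_n$ admits a permutation matrix $P$ satisfying (6) for all $a$, with*
$$C=\frac{432\,S^{5/2}\sqrt{2L}}{\eta^2\,\pi_{\min}^{\mathrm{blk}}\,\sigma_M\,\sigma_T^4\,\Delta_O}.$$

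*Proof.* See Appendix F. ∎

As $\sqrt L/\eta^2\le L/\eta^2$, the dependence is again polynomial in the quantities allowed by the original theorem. The degree does not depend on $m$.

## 4 Discussion

Averaging appears to discard something essential, because identifying $S$ states requires $S$ linearly independent mixtures of them. The original proof finds these mixtures among the beliefs realized along the trajectory, and so must control a random matrix with dependent rows.

Here the mixtures are the columns of $U_{\theta^*,\bar b}$, one for each possible past of a window. The likelihood already controls the whole law of the window, including pasts that never occurred. The matrix $U_{\theta^*,\bar b}$ depends on the data only through $\bar b$, and does so linearly. This is why a scalar concentration bound is enough.

## 5 Limitations and future work

We have not optimized the exponents in $K$, and the bound retains the factor $\log n$ of the original. Lemma 3.7 uses that $Z$ is square, so the candidate must have the correct number of states, as it does in the original theorems. Zhang et al. (2026) also outline extensions to observed rewards and to an aggregate rank condition on the transitions. We have not treated those extensions.

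## Appendix A

We prove Lemma 3.2.

**Step 1: One parameter.** Let $\theta$ have all coordinates positive, so that its beliefs are defined on every possible trajectory. Write $q_j=p_{\theta^*,b_j}$ and $q_{j,\theta}=p_{\theta,b_{j,\theta}}$, and set
$$W(\theta)=\exp\Big(\frac{\ell_n(\theta)-\ell_n(\theta^*)}2+\frac18\sum_{j=1}^N\|q_j-q_{j,\theta}\|^2\Big).$$
For probability vectors $q,q'$ with $\beta=\sum\sqrt{qq'}$, the Cauchy–Schwarz inequality gives
$$\|q-q'\|^2\le\sum(\sqrt q-\sqrt{q'})^2\,\sum(\sqrt q+\sqrt{q'})^2=4(1-\beta^2).$$
Hence $\beta\le\exp(-\|q-q'\|^2/8)$.

Let $Y_j$ be the record of window $j$. The policy factors cancel in a likelihood ratio, so by the chain rule $W(\theta)$ is the product of the factors
$$\sqrt{\frac{q_{j,\theta}(Y_j)}{q_j(Y_j)}}\;\exp\Big(\frac18\|q_j-q_{j,\theta}\|^2\Big),\qquad j=1,\dots,N,$$
and the square root of the conditional likelihood ratio of the remainder. By the bound on $\beta$, each factor has conditional mean at most one given the preceding windows. Thus $\mathbb E\,W(\theta)\le1$.

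**Step 2: All parameters.** Let $\lambda$ be the uniform probability measure on the $d$-dimensional polytope $\Theta$. Almost every point has positive coordinates. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$,
$$\int W\,d\lambda\le2/\delta.$$
Work on this event and take any $\hat\theta\in\Theta$. We may assume $\ell_n(\hat\theta)>-\infty$, since otherwise the claim is trivial.

The set $(1-\frac1n)\hat\theta+\frac1n\Theta$ lies in $\Theta$ and has measure $n^{-d}$. It therefore contains a point $\theta$ with positive coordinates and
$$W(\theta)\le2n^d/\delta.\tag{7}$$
Each kernel of $\theta$ is within $2/n$ of the corresponding kernel of $\hat\theta$, so $\operatorname{err}(\hat\theta)\le\operatorname{err}(\theta)+2/n$.

Each coordinate of $\theta$ is at least $1-1/n$ times that of $\hat\theta$, and each summand in (1) is a product of $2n$ coordinates. As $n\ge4$,
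$$\ell_n(\theta)\ge\ell_n(\hat\theta)+2n\log(1-1/n)\ge\ell_n(\hat\theta)-3.$$
Taking logarithms in (7) now gives
$$\sum_{j=1}^N\|q_j-q_{j,\theta}\|^2\le4\big(J(\hat\theta)-1\big).$$
In particular $J(\hat\theta)\ge1$.

**Step 3: Averaging.** Put $\nu=\frac1N\sum_jb_{j,\theta}$. A window law is linear in its initial law, so
$$\|p_{\theta^*,\bar b}-p_{\theta,\nu}\|=\Big\|\frac1N\sum_j(q_j-q_{j,\theta})\Big\|\le\Big(\frac1N\sum_j\|q_j-q_{j,\theta}\|^2\Big)^{1/2}\le2\sqrt{\frac{J(\hat\theta)}N}.\qquad∎$$

## Appendix B

We prove Lemma 3.4. We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967): if each of $N$ martingale differences lies, given the past, in an interval of length 2, then their sum exceeds $x>0$ with probability at most $e^{-x^2/(2N)}$.

By the tower property, $\mathbb E[b_{j+1}\mid\mathcal F_{j-1}]=Qb_j$. For each $\xi\in\{-1,1\}^S$, the variables $\xi^\top(b_{j+1}-Qb_j)$ are therefore martingale differences of this kind. Put $\Lambda=S+\log(2/\delta)$. A union bound over $\xi$ shows that, outside an event of probability at most $2^Se^{-\Lambda}\le\delta/2$,
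$$\Big\|\sum_{j=1}^N(b_{j+1}-Qb_j)\Big\|\le\sqrt{2N\Lambda}.$$
Let $v=\bar b-d^\pi$. Since $Qd^\pi=d^\pi$, the sum equals $N(v-Qv)+b_{N+1}-b_1$. Hence
$$\|v-Qv\|\le\frac{\sqrt{2N\Lambda}+2}N\le4\sqrt{\Lambda/N}.$$
The entries of $v$ sum to zero, so $Q^\tau v=\sum_sv_s(Q^\tau e_s-d^\pi)$. By (5), this has norm at most $\|v\|/2$. Therefore
$$\frac{\|v\|}2\le\|v-Q^\tau v\|\le\sum_{i=0}^{\tau-1}\|Q^i(v-Qv)\|\le4\tau\sqrt{\Lambda/N}.\qquad∎$$

## Appendix C

We prove Lemma 3.7. Since $A$ is stochastic, $\alpha\le1$. Also $\varepsilon=r\alpha\Delta/(18h)\le r\alpha/9$.

**Step 1: Conditioning of $\hat A$.** Marginalizing the observation index in the hypothesis gives $\|A-\hat AZ\|\le\varepsilon$. Adding all remaining rows shows that each column sum of $Z$ is within $\varepsilon$ of one.

Moreover $\|\hat AZx\|\ge(\alpha-\varepsilon)\|x\|\ge\frac\alpha2\|x\|$ for all $x$. The square matrix $Z$ is therefore invertible, and for all $y$,
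$$\|\hat Ay\|\ge\frac\alpha2\|Z^{-1}y\|\ge\frac\alpha{2h}\|y\|.\tag{8}$$

**Step 2: A weighted bound on column distances.** We have $\|(\hat AZ)\odot O-A\odot O\|=\|\hat AZ-A\|\le\varepsilon$. By the triangle inequality,
$$\|(\hat AZ)\odot O-(\hat A\odot\hat O)Z\|\le2\varepsilon.$$
In column $i$ of this difference, the block indexed by observation $o$ is $\hat Ay$, where $y_j=Z_{ji}(O_{oi}-\hat O_{oj})$. Applying (8) and summing over $o$ gives, for every $i$,
$$\sum_j|Z_{ji}|\,\|O_i-\hat O_j\|\le\frac{4h\varepsilon}\alpha=\frac29r\Delta.\tag{9}$$

**Step 3: The permutation.** Since $\sum_j|Z_{ji}|\ge1-\varepsilon\ge\frac12$, inequality (9) provides an index $f(i)$ with
$$\|O_i-\hat O_{f(i)}\|\le\frac49r\Delta<\frac\Delta2.$$
No vector is at distance less than $\Delta/2$ from two different columns of $O$. Hence $f$ is injective, so it is a permutation, and no other permutation matches all columns to within less than $\Delta/2$. Define $P$ by $Pe_i=e_{f(i)}$. Then $\|O-\hat OP\|\le\frac49r\Delta\le r$.

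If $j\ne f(i)$, then $j=f(i')$ for some $i'\ne i$, so $\|O_i-\hat O_j\|\ge\Delta/2$. Thus (9) gives $\sum_{j\ne f(i)}|Z_{ji}|\le\frac49r$. The column sum of $Z$ then gives
$$|Z_{f(i),i}-1|\le\tfrac49r+\varepsilon\le\tfrac59r.$$
Adding the last two bounds yields $\|Z-P\|\le r$. ∎

## Appendix D

We prove Proposition 3.8. Put
$$\varepsilon=\|p_{\theta^*,\mu}-p_{\theta,\nu}\|,\qquad h=\frac2\eta,\qquad\alpha=\frac{\sigma_M\sigma_T^2}{\sqrt S},\qquad t=\frac{\sqrt S}{\sigma_T},\qquad r=\frac{18h^2\varepsilon}{\pi_0\alpha\Delta}.$$
Then $h,t\ge1$ and $K\varepsilon=2t^2r$. Since $\operatorname{err}(\theta)\le2$, we may assume $t^2r\le1$.

**Step 1: Removing the past.** Write $U=U_{\theta^*,\mu}$ and $\hat U=U_{\theta,\nu}$. By linearity in the initial law,
$$\|U-U_{\theta^*,d^\pi}\|_{1,\mathrm{ent}}\le\|\mu-d^\pi\|\le\eta/2.$$
Property 1 then gives $h\|U^\top x\|\ge\|x\|_\infty$ for all $x$.

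Consider the compact convex set $\{Ug:\|g\|_\infty\le h\}$. The maximum of $v\mapsto x^\top v$ on it is $h\|U^\top x\|$, which is at least $x^\top e_s$. No hyperplane strictly separates $e_s$ from the set, so the set contains every $e_s$. Hence there is a matrix $R$ with $UR=I$ and all entries in $[-h,h]$.

This matrix satisfies $\|XR\|\le h\|X\|_{1,\mathrm{ent}}$ for every $X$. In particular, $Z:=\hat UR$ has $\|Z\|\le h$.

Fix an action $a$, and let $u=aa'w$ be the word from property 2. By (4),
$$\|M[u]U-M_\theta[u]\hat U\|_{1,\mathrm{ent}}\le\varepsilon/\pi_0.$$
Multiplying on the right by $R$ gives
$$\|M[aa'w]-M_\theta[aa'w]\,Z\|\le h\varepsilon/\pi_0.\tag{10}$$

**Step 2: Recovering the observation kernel.** By (3), $M[aa'w]=A\odot O$ with $A=M[a'w]T^a$, and the same identity holds for $\theta$. Marginalizing one observation and using (2), we get
$$\|Ax\|\ge\|M[w]T^{a'}T^ax\|\ge\alpha\|x\|.$$
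So Lemma 3.7 applies to (10). The unique permutation matrix $P$ with $\|O-O_\theta P\|<\Delta/2$ satisfies
$$\|O-O_\theta P\|\le r,\qquad\|Z-P\|\le r.\tag{11}$$
By this characterization, $P$ does not depend on $a$.

**Step 3: Recovering the transition kernel.** By (2), $\|(T^a)^{-1}\|\le t$. Marginalize the first observation in (10) and multiply on the right by $(T^a)^{-1}$. With $Z'=T_\theta^aZ(T^a)^{-1}$, this gives
$$\|M[a'w]-M_\theta[a'w]\,Z'\|\le th\varepsilon/\pi_0,\qquad\|Z'\|\le th.$$
Here $M[a'w]=(M[w]T^{a'})\odot O$, and likewise for $\theta$. Also $\|M[w]T^{a'}x\|\ge\alpha\|x\|$, because $\sigma_T\le1$. Lemma 3.7 applies again, with $t^2r$ in place of $r$. The observation matrices are unchanged, so it returns the same $P$, and $\|Z'-P\|\le t^2r$.

Since $Z'T^a=T_\theta^aZ$,
$$\|PT^a-T_\theta^aP\|\le\|(P-Z')T^a\|+\|T_\theta^a(Z-P)\|\le t^2r+r\le K\varepsilon.$$
This holds for every $a$. Together with (11), it gives $\operatorname{err}(\theta)\le K\varepsilon$. ∎

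## Appendix E

We prove Theorem 3.10. Take $L=m=1$, so that $k=4$. Assumption 3.3 gives (5). We check the three properties in Proposition 3.8.

1. The entry of $U_{\theta^*,d^\pi}^\top x$ indexed by $(o,a)$ is $\pi(a\mid o)\big(O\operatorname{diag}(d^\pi)(T^a)^\top x\big)_o$. Keeping a single action $a$, we get
$$\|U_{\theta^*,d^\pi}^\top x\|\ge\pi_{\min}\big\|O\operatorname{diag}(d^\pi)(T^a)^\top x\big\|_2\ge\pi_{\min}\,\sigma_O\,d^\pi_{\min}\,\sigma_T\,\|x\|_2.$$
So we may take $\eta=\pi_{\min}\sigma_O\sigma_Td^\pi_{\min}$.
2. The word $w$ is empty and $M[w]=O$. For any $a'$ we have $\pi(aa'\mid z)=\pi(a\mid z_1)\pi(a'\mid z_2)$. So we may take $\sigma_M=\sigma_O$ and $\pi_0=\pi_{\min}^2$.
3. For $i\ne i'$ we have $\|O(e_i-e_{i'})\|\ge\sigma_O$. So we may take $\Delta=\sigma_O$.

Substituting these values into Corollary 3.9 gives the stated threshold and constant. ∎

## Appendix F

We prove Theorem 3.15. Take $m$ and $L$ from Assumptions 3.11 and 3.14. Each past and each future consists of whole blocks, so the policy restarts as Section 2 requires, and $k\le2L$. The matrix $Q$ is a positive power of the block transition matrix, so Assumption 3.12 gives (5). The three properties in Proposition 3.8 hold as follows.

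1. The left side of the inequality in Assumption 3.14 is exactly $\|U_{\theta^*,d^\pi}^\top x\|$, and $\|x\|_2\ge\|x\|_\infty$.
2. This is Assumption 3.11, with $\pi_0=\pi_{\min}^{\mathrm{blk}}$.
3. This is Assumption 3.13, with $\Delta=\Delta_O$.

Corollary 3.9 and the bound $k\le2L$ give the stated threshold and constant. ∎
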